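\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf Weighted Consensus with Enforceable Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted consensus system, agents that observe one another over a directed graph compute a prescribed weighted average of their initial values. Chen, Belabbas and Ba\c sar determined which weights linear dynamics can realize, and asked how an agent can be kept from changing its own weight. We answer this question up to a factor of $8$ on every digraph, for synchronous deterministic protocols with memory, a known graph, and values in $[0,1]$. A protocol enforces a vector $\beta$ if it is exact when everybody follows it, and no coalition can cause a weighted mean asymptotic error larger than the sum of its entries of $\beta$. Whenever the average can be computed at all, we give a cut condition that is necessary for enforcing $\beta$ and sufficient for enforcing $8\beta$. The unavoidable amplification of the weights is therefore the reciprocal of a weighted vertex expansion, within a factor of $8$ whatever the size and the degrees of the graph. The protocol for general digraphs is not efficient. For undirected graphs and positive weights, we give an explicit algorithm with the same guarantee in which each agent displays three numbers. These results assume that an agent shows the same thing to all of its observers. With private messages the characterization holds up to a further factor of the order of the largest in-degree, and we construct digraphs on which it fails by an unbounded factor.
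\end{abstract}

\section{Introduction}

Weighted averages are the natural objective of a consensus algorithm when some agents should count for more than others, as with sensors of unequal accuracy or voters with unequal stakes. Chen, Belabbas and Ba\c sar~\cite{CBB} characterized the weight vectors $w$ that the dynamics
\begin{equation}\label{linear}
\dot x_i=\sum_{j\in V_i^-}a_{ij}(x_j-x_i),\qquad a_{ij}\ge 0,
\end{equation}
can realize on a given digraph, where $V_i^-$ is the set of agents that $i$ observes. In this model the weights hold only if the agents consent to them. An agent $k$ with $w_k>0$ that multiplies its own gains $a_{kj}$ by a small number drives its weight towards one. One of the questions left open in~\cite{CBB} is how to keep agents from gaming the system in this way. We determine here, up to an absolute constant and for every digraph, how far this can be done.

Misbehaving agents have been studied from three main directions. The first fixes a bound on the number of faulty agents, and finds connectivity conditions under which all the others succeed (\cite{Dolev,SH,PBB,LZKS}). For binary agreement on digraphs with local broadcast, the exact condition is in~\cite{KTV}. These results say nothing once a coalition is large enough to surround a single agent.

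The second direction is robust averaging. The gossip rules of~\cite{GDH} apply on undirected graphs when the faulty weight in every neighborhood is small compared with the algebraic connectivity, and those of~\cite{HKRS} apply when random pairs of agents can communicate. Ben-Ameur, Bianchi and Jakubowicz~\cite{BBJ} showed that total variation regularization on an undirected graph is exact under an edge-cut condition. They computed the effect of stubborn agents that are adjacent to all regular agents.

The third direction, and the closest to ours, is almost-everywhere reliable transmission~\cite{DPPU}, in which a few honest agents may be sacrificed. Upfal~\cite{Upfal} showed that on sufficiently good undirected spectral expanders their number can be kept proportional to the number of faults, and Bafna and Minzer~\cite{BM} constructed constant-degree networks with efficient protocols. There the designer chooses the network. In the setting of~\cite{CBB} the network is given, its links are one-way, and its degrees and weights are arbitrary. To our knowledge, no characterization was available in that setting.

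We now describe the model. Let $G=(V,E)$ be a simple digraph with $V=\{1,\ldots,n\}$, where $i\to j$ means that $i$ observes $j$. Agent $i$ has an input $x_i\in[0,1]$, and the objective map is
\[
f(x)=\sum_{i=1}^n w_ix_i,\qquad w_i\ge0,\quad \sum_{i=1}^n w_i=1 .
\]
At each time $t=0,1,\ldots$, agent $i$ holds an output $y_i(t)\in[0,1]$ and shows a \emph{display} $m_i(t)$. As in~\eqref{linear}, all observers of $i$ see the same display; this is also called local broadcast. A \emph{protocol} specifies $m_i(t)$ and $y_i(t)$ as functions of $x_i$ and of the displays of $V_i^-$ before time $t$. The protocol may depend on $G$ and $w$, and memory and computation are not restricted. In a \emph{run}, the members of an unknown \emph{coalition} $K\subseteq V$ show arbitrary displays. The remaining agents are \emph{honest} and follow the protocol. The error of the run at time $t$ is
\[
\err(t):=\sum_{i\notin K}w_i\,|y_i(t)-f(x)| .
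\]

An agent $k$ can always cause an error $w_k(1-w_k)$ by running an exact protocol on a false input. The question is how much more it must be allowed. We show that the only obstruction, up to a factor of $8$, is that a set of agents can be deceived about the rest of the network by those it observes. A single protocol meets the resulting bound against all coalitions at once, without knowing their size.

Routing does not give this. If each value travels to each agent along a fixed path, then every relay can rewrite it. With uniform weights, some agent then multiplies its weight by about the average distance or more, and this is at least of order $\log n$ when degrees are bounded. Our proof instead establishes a form of the agreement theorem for Bayesian agents (\cite{Aumann,PK}) that survives faults, by means of correlated sampling (\cite{Broder,KT,Hol}). A minimax argument then removes the prior.

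The paper has five further sections. Section~\ref{sec:main} contains the definitions and the statements, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:alg} gives an explicit algorithm for undirected graphs. Section~\ref{sec:priv} treats private messages, and Section~\ref{sec:conc} concludes. An isoperimetric inequality is proved in the Appendix.

\section{Definitions, Problem Formulation and the Main Theorem}\label{sec:main}

\subsection{Background and Notation}

We use the terminology of~\cite{CBB}. A {\bf root} of $G$ is a vertex that can be reached from every vertex, and $V_r$ is the set of roots. The simplex of weight vectors is $\Sp[V]$, and $V_w:=\{i\mid w_i>0\}$. A set of vertices is {\bf relevant} if it lies in $V_r$ and induces a strongly connected subgraph. The main theorem of~\cite{CBB} states that~\eqref{linear} can realize $w$ exactly when $V_w$ is relevant.

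For $u\in\mathbb R^n$ and $T\subseteq V$, we write $u(T):=\sum_{i\in T}u_i$, and
\[
N(T):=\{j\notin T\mid i\to j\text{ for some }i\in T\}.
\]
The digraph $G-C$ is obtained by deleting the vertices of $C$. By a \emph{component} we always mean a strongly connected component. Throughout,
\[
g(a):=a(1-a),\qquad a\in[0,1].
\]
This function is $1$-Lipschitz and satisfies $g(a+b)\le g(a)+g(b)$.

\begin{Definition}[Enforceable Vectors]
A protocol {\bf enforces} $\beta\in\mathbb R^n_{\ge0}$ if it has the following two properties:
\begin{enumerate}
\item[a).] In every run with $K=\emptyset$, we have $y_i(t)\to f(x)$ for all $i\in V$.
\item[b).] In every run, $\limsup_{t\to\infty}\err(t)\le\beta(K)$.
\end{enumerate}
We call $\beta$ {\bf enforceable} if some protocol enforces it.
\end{Definition}

Property a) requires $V_w\subseteq V_r$, because $y_i(t)$ cannot depend on $x_j$ when there is no path from $i$ to $j$.

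\begin{Definition}[Amplification and Expansion]
The {\bf amplification} and the {\bf weighted vertex expansion} of $(G,w)$ are
\[
\rho(G,w):=\inf\{\lambda\ge 0\mid \lambda w\text{ is enforceable}\},\qquad
\psi(G,w):=\inf_{T:\ 0<w(T)<1}\frac{w(N(T))}{g(w(T))},
\]
with $\inf\emptyset=\infty$.
\end{Definition}

\subsection{Main Results}

We say that $\beta$ satisfies the {\bf cut condition} if
\begin{equation}\label{cut}
\beta(N(T))\ \ge\ w(T)\big(1-w(T)\big)\qquad\text{for all }T\subseteq V .
\end{equation}

\begin{theorem}\label{MAIN}
Let $G$ be a digraph, let $w\in\Sp[V]$ satisfy $V_w\subseteq V_r$, and let $\beta\in\mathbb R^n_{\ge0}$.
\begin{enumerate}
\item If $\beta$ is enforceable, then it satisfies~\eqref{cut}.
\item If $\beta$ satisfies~\eqref{cut}, then $8\beta$ is enforceable. Moreover, the protocol gives each agent $i$ estimates $\xi_{ij}(t)\in[0,1]$ of all the inputs such that, in every run,
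\begin{equation}\label{allinputs}
\limsup_{t\to\infty}\ \sum_{i\notin K}\sum_{j\in V}w_iw_j\,|\xi_{ij}(t)-x_j|\ \le\ 8\beta(K).
\end{equation}
\end{enumerate}
\end{theorem}

Because of~\eqref{allinputs}, the second part also applies to every nonlinear objective map $f:[0,1]^n\to[0,1]$ with $|f(x)-f(x')|\le\sum_jw_j|x_j-x_j'|$. The bound is an average over the honest agents. Which of them are misled may depend on the whole run, and not only on $K$.

Taking $\beta$ proportional to $w$ answers the question of~\cite{CBB}, and brings back the relevant subsets.

\begin{cor}\label{amp}
If $V_w\subseteq V_r$, then
\[
\frac1{\psi(G,w)}\ \le\ \rho(G,w)\ \le\ \frac8{\psi(G,w)} .
\]
For any $w\in\Sp[V]$, the amplification is finite if and only if $V_w$ is relevant.
\end{cor}

\begin{proof}
The vector $\lambda w$ satisfies~\eqref{cut} exactly when $\lambda\ge1/\psi$, which gives the inequalities. For the last claim, it suffices to show that $\psi>0$ if and only if $V_w$ induces a strongly connected subgraph. If it does and $0<w(T)<1$, then some edge leads from $T\cap V_w$ to $V_w\setminus T$, so $w(N(T))>0$. If it does not, then some nonempty $T\subsetneq V_w$ has no edge to $V_w\setminus T$, so $w(N(T))=0$.
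\end{proof}

For example, with uniform weights the amplification of a directed $n$-cycle is of order $n$. It is bounded on a family of digraphs exactly when $\psi$ is bounded away from zero, however sparse the digraphs are.

The protocol of Theorem~\ref{MAIN} uses displays of growing size, and we give no bound on its rate of convergence. On undirected graphs both drawbacks can be removed.

\begin{theorem}\label{thm:alg}
Suppose that $G$ is undirected (that is, $i\to j$ implies $j\to i$), that all $w_i$ are positive, and that $\beta$ satisfies~\eqref{cut}. Let $D:=1+3\max_i\beta_i/w_i$. Algorithm A of Section~\ref{sec:alg}, in which each agent displays three numbers, enforces $8\beta$. After $t$ epochs, which take $O(|E|t^3)$ time steps, its error in every run is at most
\[
8\beta(K)+4D\sqrt{\frac{1+\ln t}{t}}+\frac{4D|E|}{t}.
\]
\end{theorem}

Finally, suppose that agents use \emph{private messages}: each agent sends a separate message to each of its observers. Let $\rho^{\rm priv}(G,w)$ be the amplification in this model.

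\begin{theorem}\label{thm:priv}
\begin{enumerate}
\item If $V_w\subseteq V_r$ and every agent has at most $\Delta$ observers, then
\[
\frac1{\psi(G,w)}\le\rho^{\rm priv}(G,w)\le\frac{8(\Delta+1)}{\psi(G,w)} .
\]
\item For every integer $h\ge4$, there is a strongly connected digraph on $2h^{4h+2}$ vertices for which, with uniform weights,
\[
\frac1{\psi(G,w)}\le\sqrt h+1\qquad\text{and}\qquad\rho^{\rm priv}(G,w)\ge\frac{h-3}2 .
\]
\end{enumerate}
\end{theorem}

Thus the characterization extends to private messages on digraphs of bounded in-degree. In general it does not: the ratio $\rho^{\rm priv}/\rho$ can be at least of order $\sqrt{\log n/\log\log n}$.

The proof of Theorem~\ref{MAIN} occupies the next section. Section~\ref{3a} proves necessity and bounds the damage done by deleting vertices. Section~\ref{3b} puts a prior on the runs, and shows that likelihood ratios are monotone along edges. Section~\ref{3c} uses this to bound the error of Bayesian agents, and Section~\ref{3d} removes the prior.

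\section{Cuts, Likelihood Ratios and Correlated Guesses}\label{sec:proof}

\subsection{On Cuts}\label{3a}

Necessity follows from an indistinguishability argument of the kind used in~\cite{Dolev,FLM}.

\begin{pro}\label{nec}
Every enforceable vector satisfies~\eqref{cut}. This also holds with private messages.
\end{pro}

\begin{proof}
Fix $T\subseteq V$. In a first run, all agents are honest and all inputs are $0$, so all outputs tend to $0$. In a second run, the inputs are $0$ on $T$ and $1$ elsewhere, and the coalition $N(T)$ replays its behavior from the first run. By induction on time, the agents of $T$ see the same things in both runs. Their outputs therefore tend to $0$ in the second run, where $f(x)=1-w(T)$. Hence $\beta(N(T))\ge w(T)(1-w(T))$.
\end{proof}

In the rest of this section, $\beta$ satisfies~\eqref{cut}. Taking $T=V\setminus\{k\}$ gives
\begin{equation}\label{single}
\beta_k\ge g(w_k)\qquad\text{for all }k\in V.
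\end{equation}

For $C\subseteq V$, call an ordered pair $(i,j)$ of distinct vertices {\bf split by $C$} if no component of $G-C$ contains both vertices. The next lemma is a weighted form of the familiar fact that an expander keeps a giant component when few vertices are deleted (see~\cite{AMP} for a related argument on digraphs).

\begin{lem}\label{split}
For every $C\subseteq V$, the sum of $w_iw_j$ over the pairs split by $C$ is at most $4\beta(C)$.
\end{lem}

\begin{proof}
The sum is at most $1$, so we may assume that $\beta(C)=g(\delta)$ with $0\le\delta<1/2$. List the components $\Gamma_1,\ldots,\Gamma_p$ of $G-C$ so that no edge leads from a component to a later one. Each set $T_a:=\Gamma_1\cup\cdots\cup\Gamma_a$ has $N(T_a)\subseteq C$. By~\eqref{cut}, either $w(T_a)\le\delta$ or $w(T_a)\ge1-\delta$.

If the second alternative occurs, take the first index $a$ for which it does. Then $w(\Gamma_a)\ge1-2\delta$, and the sum is at most $1-(1-2\delta)^2=4\beta(C)$.

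Otherwise $w(V\setminus C)\le\delta\le2\beta(C)$. By~\eqref{single}, the sum is then at most
\[
w(V\setminus C)+\sum_{i\in C}g(w_i)\le3\beta(C).\qedhere
\]
\end{proof}

\subsection{On Likelihood Ratios}\label{3b}

Until the last step of the proof, the inputs are binary. The honest agents repeat everything they see:
\begin{equation}\label{full}
m_i(0)=x_i,\qquad m_i(t+1)=\big(m_j(t)\big)_{j\in V_i^-}.
\end{equation}
These displays lie in the finite alphabets $M_i(0):=\{0,1\}$ and $M_i(t+1):=\prod_{j\in V_i^-}M_j(t)$. A display of $j$ outside $M_j(t)$ is read by all observers as one fixed element of $M_j(t)$. We may therefore assume that the coalition uses these alphabets too.

Let $H_i^t:=(m_i(0),\ldots,m_i(t))$, and let $H_i$ be the infinite sequence of displays of $i$. These are defined whether or not $i$ is honest. By~\eqref{full}, for every edge $i\to j$ and all times $u>t$ there is a fixed decoding map that sends $H_i^u$ to $H_j^t$ in every run in which $i$ is honest.

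\begin{Definition}[Scenario]
A {\bf scenario} is a pair $s=(x(s),K(s))$, made of a binary input vector and a coalition. We denote by $\mathcal S$ the finite set of scenarios.
\end{Definition}

A run $\omega$ consists of its scenario $\sigma$ and all the sequences $H_i$, subject to~\eqref{full} for $i\notin K(\sigma)$. The set $\Omega$ of runs is a closed subset of a countable product of finite sets, so it is compact and metrizable.

Fix a Borel probability measure $\PP$ on $\Omega$. For every agent $i$, honest or not, define the posteriors
\[
\pi_i^t(s):=\PP(\sigma=s\mid H_i^t),\qquad \pi_i(s):=\PP(\sigma=s\mid H_i).
\]
Almost surely $\pi_i^t\to\pi_i$, by martingale convergence, and the true scenario $\sigma$ has positive posterior probability. We normalize by that probability:
\[
\ell_i^t(s'):=\frac{\pi_i^t(s')}{\pi_i^t(\sigma)},\qquad
\ell_i(s'):=\frac{\pi_i(s')}{\pi_i(\sigma)}=\lim_{t\to\infty}\ell_i^t(s').
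\]
The agents cannot compute these ratios, which appear only in the analysis. Their advantage over the posteriors is that they can be compared pointwise.

\begin{lem}\label{mono}
Almost surely, the following holds for all edges $i\to j$ and all $s'\in\mathcal S$. If $i$ and $j$ lie in the same component of $G-K(\sigma)$, and $i\notin K(s')$, then
\[
\ell_i(s')\le\ell_j(s').
\]
\end{lem}

\begin{proof}
Fix $s\in\mathcal S$ with $\PP(\sigma=s)>0$, and fix $i,j,s'$ satisfying the hypotheses with $\sigma=s$. Write $\EE_s$ for expectation conditional on $\sigma=s$. Note that $i$ is honest in both $s$ and $s'$.

Let $u>t$, and let $a$ be a value of $H_j^t$ with $\PP(\sigma=s,H_j^t=a)>0$. Let $B$ be the set of values $b$ of $H_i^u$ that decode to $a$ and have $\PP(\sigma=s,H_i^u=b)>0$. On the event $\{\sigma=s,H_i^u=b\}$, we have
\[
\ell_i^u(s')=\frac{\PP(\sigma=s',H_i^u=b)}{\PP(\sigma=s,H_i^u=b)}.
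\]
Consequently,
\[
\EE\big[\ell_i^u(s')\,\mathbf 1\{\sigma=s,H_j^t=a\}\big]
=\sum_{b\in B}\PP(\sigma=s',H_i^u=b)\le\PP(\sigma=s',H_j^t=a).
\]
The equality uses that $i$ is honest in $s$, and the inequality that $i$ is honest in $s'$. Dividing by $\PP(\sigma=s,H_j^t=a)$ gives
\[
\EE_s[\ell_i^u(s')\mid H_j^t]\le\ell_j^t(s').
\]
Let $u\to\infty$. By Fatou's lemma, $\EE_s[\ell_i(s')\mid H_j^t]\le\ell_j^t(s')$. In particular $\EE_s[\ell_i(s')]$ is finite. Now let $t\to\infty$. By martingale convergence,
\[
\EE_s[\ell_i(s')\mid H_j]\le\ell_j(s')\qquad\text{almost surely on }\{\sigma=s\}.
\]
There is a path from $j$ back to $i$ in $G-K(s)$. Decoding along it shows that, on $\{\sigma=s\}$, the sequence $H_i$ is a measurable function of $H_j$. So is $\ell_i(s')=\pi_i(s')/\pi_i(s)$, and hence the left-hand side equals $\ell_i(s')$. There are finitely many choices of $s,s',i,j$, so the lemma follows.
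\end{proof}

\subsection{On Correlated Guesses}\label{3c}

For estimates $\xi=(\xi_{ij})$ in a run with scenario $\sigma$, define the loss
\[
\mathcal L(\xi):=\sum_{i\notin K(\sigma)}\sum_{j\in V}w_iw_j\,|\xi_{ij}-x_j(\sigma)|.
\]

\begin{pro}\label{bayes}
Let $\PP$ be any Borel probability measure on $\Omega$. Set $\xi_{ii}:=m_i(0)$, and $\xi_{ij}:=\sum_{s}\pi_i(s)x_j(s)$ for $j\ne i$. Then
\[
\EE\,\mathcal L(\xi)\le8\,\EE\,\beta(K(\sigma)).
\]
\end{pro}

\begin{proof}
We draw for each agent a guess of the scenario, using the same randomness for all agents. Given the run $\omega$, let $\Lambda:=\max_{i,s}\ell_i(s)$. Let $(s_\nu,u_\nu)$, for $\nu=1,2,\ldots$, be independent and uniform on $\mathcal S\times[0,\Lambda]$. Define
\[
\nu_i:=\min\{\nu\mid u_\nu<\ell_i(s_\nu)\},\qquad \sigma_i:=s_{\nu_i}.
\]
The index $\nu_i$ is almost surely finite, since $\ell_i(\sigma)=1$. This is rejection sampling, so the law of $\sigma_i$ given $\omega$ is proportional to $\ell_i$, and is therefore $\pi_i$. It follows that
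\begin{equation}\label{samelaw}
(\sigma_i,H_i)\ \text{ has the same law as }\ (\sigma,H_i).
\end{equation}

Enlarge the coalition by the agents that are dishonest in their own guess:
\[
C:=K(\sigma)\cup\{i\mid i\in K(\sigma_i)\}.
\]
By~\eqref{samelaw}, $\PP(i\in K(\sigma_i))=\PP(i\in K(\sigma))$, and so
\begin{equation}\label{double}
\EE\,\beta(C)\le2\,\EE\,\beta(K(\sigma)).
\end{equation}
An agent $j\notin K(\sigma)$ has $m_j(0)=x_j(\sigma)$. By~\eqref{samelaw}, the same holds almost surely with $\sigma_j$ in place of $\sigma$. Hence
\begin{equation}\label{own}
x_j(\sigma_j)=x_j(\sigma)\qquad\text{for all }j\notin C.
\end{equation}

We claim that all agents in a component $\Gamma$ of $G-C$ make the same guess. Let $i\to j$ be an edge inside $\Gamma$. Then $i$ and $j$ lie in one component of $G-K(\sigma)$, and $i\notin K(\sigma_i)$. Lemma~\ref{mono}, with $s'=\sigma_i$, gives
\[
u_{\nu_i}<\ell_i(s_{\nu_i})\le\ell_j(s_{\nu_i}).
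\]
Thus $\nu_j\le\nu_i$. Since $\Gamma$ is strongly connected, $\nu_i$ is constant on $\Gamma$, which proves the claim.

By the claim and~\eqref{own}, $x_j(\sigma_i)=x_j(\sigma)$ whenever $i\ne j$ and the pair $(i,j)$ is not split by $C$. Since the inputs are binary, for $i\neq j$ we also have
\[
|\xi_{ij}-x_j(\sigma)|=\PP\big(x_j(\sigma_i)\ne x_j(\sigma)\mid\omega\big).
\]
The terms of $\mathcal L(\xi)$ with $i=j$ vanish. By Lemma~\ref{split} and~\eqref{double}, we conclude that
\[
\EE\,\mathcal L(\xi)\le\EE\sum_{(i,j)\text{ split by }C}w_iw_j\le4\,\EE\,\beta(C)\le8\,\EE\,\beta(K(\sigma)).\qedhere
\]
\end{proof}

Common displays are essential for~\eqref{double}. Each agent has a single history, so it has a single guess and is charged only once, however many observers it has.

\subsection{Proof of Theorem~\ref{MAIN}}\label{3d}

A \emph{rule of horizon $t$} assigns a vector $(\xi_{ij})_{j\in V}\in[0,1]^n$ to every agent $i$ and every value of $H_i^t$. An honest agent can evaluate such a rule at time $t$.

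\begin{pro}\label{minimax}
There are numbers $\eta_t\in[0,1]$ tending to $0$, and for each $t$ a rule of horizon $t$, such that $\mathcal L(\xi)\le8\beta(K(\sigma))+\eta_t$ in every run of $\Omega$.
\end{pro}

\begin{proof}
For a Borel probability measure $\PP$ on $\Omega$, let
\[
R_t(\PP):=\min_{\text{rules of horizon }t}\EE\big[\mathcal L(\xi)-8\beta(K(\sigma))\big].
\]
This is a continuous function of the law of the truncated run $(\sigma,H_1^t,\ldots,H_n^t)$, which takes finitely many values. Hence $R_t$ is continuous in the weak topology. It is nonincreasing in $t$. Using the estimates of Proposition~\ref{bayes} with $\pi_i^t$ in place of $\pi_i$, bounded convergence gives $\lim_tR_t(\PP)\le0$.

For $\eta>0$, the sets $\{\PP\mid R_t(\PP)\ge\eta\}$ are therefore compact and decreasing, with empty intersection. So they are empty for large $t$. Consequently $\eta_t:=\max\{0,\max_\PP R_t(\PP)\}$ tends to $0$, and $\eta_t\le1$ because $\mathcal L\le 1$.

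The rules of horizon $t$ form a finite-dimensional cube. The loss is affine in the rule, because the inputs are binary. Every distribution on the finite set of truncated runs comes from some $\PP$. By von Neumann's minimax theorem, some rule has $\mathcal L(\xi)-8\beta(K(\sigma))\le\max_\PP R_t(\PP)$ in every run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
The first part is Proposition~\ref{nec}. For the second part, we begin by adjusting the rules of Proposition~\ref{minimax} at the agents $i$ with $w_i=0$, which does not affect $\mathcal L$. For $t\ge n$ and $j\in V_w$, such an agent takes as $\xi_{ij}$ the value of $m_j(0)$ decoded along a fixed path from $i$ to $j$. The path exists because $V_w\subseteq V_r$, and the value is correct when $K=\emptyset$.

Now let the inputs be real. Each agent fixes a binary expansion $x_i=\sum_{l\ge1}2^{-l}x_i^{(l)}$. At time $l$, the agents start a copy of~\eqref{full} on the digits $x^{(l)}$, and all copies run in parallel. Let $\xi^{(l)}(u)$ be the estimates given by the rule of horizon $u$ in copy $l$. Set
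\[
\xi_{ij}(t):=\sum_{l=1}^t2^{-l}\xi^{(l)}_{ij}(t-l),\qquad y_i(t):=\sum_{j\in V}w_j\xi_{ij}(t).
\]
In every run, the triangle inequality gives
\[
\err(t)\le\sum_{i\notin K}\sum_{j\in V}w_iw_j|\xi_{ij}(t)-x_j|\le8\beta(K)+\sum_{l=1}^t2^{-l}\eta_{t-l}+2^{-t}.
\]
The last two terms tend to $0$. This proves~\eqref{allinputs} and property b). With $K=\emptyset$, it also proves property a) for the agents of positive weight. For the other agents, property a) follows from the adjustment made above.
\end{proof}

\begin{Remark}\label{const}
The constant $8$ cannot be replaced by a number below $4/3$. Take the undirected path $1-2-3$ with $w=(\frac12,0,\frac12)$. The vector $(\frac14,\frac14,\frac14)$ satisfies~\eqref{cut}. Let agent $2$ replay the honest run with all inputs $0$. An end agent with input $0$ then has output tending to $0$. An end agent $i$ with input $1$ has some output $z_i(t)$ that does not depend on the other end. The errors for $(x_1,x_3)=(1,0)$, $(0,1)$ and $(1,1)$ add up to
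\[
\frac12+\frac12\sum_{i=1,3}\Big(|z_i(t)-\tfrac12|+|z_i(t)-1|\Big)+o(1)\ \ge\ 1+o(1).
\]
So every enforceable vector has $\beta_2\ge1/3$.
\end{Remark}

\section{Decentralized Implementation on Undirected Graphs}\label{sec:alg}

In this section, the hypotheses of Theorem~\ref{thm:alg} are in force. As in the total variation method of~\cite{BBJ}, each agent is pulled towards its own input, while a bounded flow moves from higher to lower values. We put the bound on each agent rather than on each edge. Every agent displays how much of its allowance remains, so that its neighbors can audit it.

\medskip\noindent{\bf Algorithm A.} Time is divided into epochs $t=1,2,\ldots$. Let $Y_t:=\{0,t^{-2},2t^{-2},\ldots,1\}$. Agent $i$ displays its output $y_i$, a sending credit $c_i$, and a receiving credit $\bar c_i$.

\smallskip\noindent{\it Initialization.} Before the first epoch, $y_i=0$. At the start of every epoch, $c_i=\bar c_i=3\beta_i$.

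\smallskip\noindent{\it Trading.} Epoch $t$ has one time slot for each positive $\gamma\in Y_t$ and each ordered pair $(i,j)$ of neighbors. The slots are ordered by decreasing $\gamma$, and in a fixed way for equal $\gamma$. If $y_i-y_j=\gamma$, then in that slot $i$ lowers $c_i$ and $j$ lowers $\bar c_j$, both by $z:=\min\{c_i,\bar c_j\}$. Both record that $i$ has sent $z$ to $j$.

\smallskip\noindent{\it Audit.} An agent permanently stops trading with a neighbor $k$, and ignores it, as soon as one of the following fails in an epoch:
\begin{itemize}
\item[a).] The value $y_k$ lies in $Y_t$ and stays constant.
\item[b).] Both credits of $k$ start at $3\beta_k$, never increase, and stay nonnegative.
\item[c).] In each trade with the agent, $k$ lowers the appropriate credit by $z$.
\end{itemize}

\noindent{\it Iterative step.} At the end of epoch $t$, agent $i$ computes from its records for that epoch
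\[
d_i:=x_i-y_i+\frac{\text{amount received}-\text{amount sent}}{w_i},
\]
and replaces $y_i$ by a point of $Y_{t+1}$ nearest to $y_i+d_i/t$.

\medskip
An agent needs only its input, its weight, the entries of $\beta$ for itself and its neighbors, and the timing of its own slots. An honest agent always has $|d_i|\le D$, and it never fails an audit.

Call an epoch \emph{good} if no honest agent drops a neighbor during it. At most $|E|$ epochs are not good. In a good epoch, the honest agents together record at most $3\beta_k$ as received from any $k\in K$. Indeed, these trades take place in different slots, and each one is deducted from the same displayed credit.

\begin{lem}\label{drift}
Consider a good epoch. Let $\tau\ge f(x)$ and $U:=\{i\notin K\mid y_i>\tau\}$. Then
\[
\sum_{i\in U}w_id_i\le4\beta(K)-\sum_{i\in U}w_i(y_i-\tau).
\]
\end{lem}

\begin{proof}
Let $W:=\{j\notin K\mid y_j\le\tau\}$. Let $F$ be the total amount sent by $U$ to agents outside $U$. Let $I_U$ and $I_W$ be the totals received from $K$ by $U$ and by $W$, so that $I_U+I_W\le3\beta(K)$. Since $U$ receives nothing from $W$, its net receipts are $I_U-F$.

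Let $A$ be the set of agents of $U$ that send their whole credit to agents displaying values at most $\tau$. Let $B$ be the set of agents of $W$ that receive their whole credit from agents displaying values above $\tau$. Then
\[
3\beta(A)\le F,\qquad 3\beta(B)\le F+I_W.
\]

Suppose that $i\in U$ and $j\in W$ are neighbors. After their trade, $c_i=0$ or $\bar c_j=0$. All earlier trades of the epoch had gaps at least $y_i-y_j$. So up to that slot, $i$ has sent only to values at most $y_j$, and $j$ has received only from values at least $y_i$. Hence $i\in A$ or $j\in B$.

It follows that $N(U\setminus A)\subseteq A\cup B\cup K$. By~\eqref{cut} and~\eqref{single},
\[
g(w(U))\le g(w(U\setminus A))+\sum_{i\in A}g(w_i)\le2\beta(A)+\beta(B)+\beta(K)\le F+\tfrac13I_W+\beta(K).
\]
On the other hand, $\tau\ge f(x)\ge\sum_{i\in U}w_ix_i$ gives
\[
\sum_{i\in U}w_i(x_i-\tau)\le(1-w(U))\sum_{i\in U}w_ix_i\le g(w(U)).
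\]
Combining these bounds, we obtain
\[
\sum_{i\in U}w_i(d_i+y_i-\tau)=\sum_{i\in U}w_i(x_i-\tau)+I_U-F\le I_U+\tfrac13I_W+\beta(K)\le4\beta(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\theta:=f(x)$ and $0<\delta\le D$. Define
\[
\varphi(y):=\frac1\delta\int_\theta^{\theta+\delta}(y-\tau)_+\,d\tau,\qquad
\Phi_t:=\sum_{i\notin K}w_i\varphi(y_i),
\]
where the $y_i$ are the values held during epoch $t$. We have $(y-\theta)_+-\delta\le\varphi(y)\le(y-\theta)_+$. The derivative $\varphi'$ lies in $[0,1]$ and is $(1/\delta)$-Lipschitz.

Since $\varphi$ is nondecreasing and vanishes on $(-\infty,0]$, rounding a real number to $Y_{t+1}$ increases $\varphi$ by at most $1/(2t^2)$. As $D^2/\delta\ge1$, Taylor's formula gives
\[
\Phi_{t+1}\le\Phi_t+\frac1t\sum_{i\notin K}w_i\varphi'(y_i)d_i+\frac{D^2}{\delta t^2}.
\]
In a good epoch, averaging Lemma~\ref{drift} over $\tau\in[\theta,\theta+\delta]$ bounds the sum on the right by $4\beta(K)-\Phi_t$. In any epoch, the sum is at most $D\le2D-\Phi_t$. Therefore
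\[
t\Phi_{t+1}\le(t-1)\Phi_t+4\beta(K)+\frac{D^2}{\delta t}+2D\cdot\mathbf 1\{\text{epoch $t$ is not good}\}.
\]
Summing over the first $t$ epochs, we find that after them
\[
\sum_{i\notin K}w_i(y_i-\theta)_+\le\delta+4\beta(K)+\frac{D^2(1+\ln t)}{\delta t}+\frac{2D|E|}t.
\]
Take $\delta=D\sqrt{(1+\ln t)/t}$.

The substitution $x\mapsto\mathbf 1-x$, $y\mapsto\mathbf 1-y$ exchanges sending and receiving. It preserves the algorithm, up to the order of slots with equal $\gamma$ and to ties in rounding, and we have used neither. So the same bound holds for $\sum_{i\notin K}w_i(\theta-y_i)_+$. Adding the two bounds gives the stated estimate. With $K=\emptyset$ it also gives property a), since all weights are positive.
\end{proof}

\section{Private Messages}\label{sec:priv}

\subsection{On Digraphs of Bounded Degree}

\begin{proof}[Proof of Theorem~\ref{thm:priv}, part 1]
The lower bound is Proposition~\ref{nec}. For the upper bound, let $\beta$ satisfy~\eqref{cut}. Form a digraph $\widehat G$ by replacing each edge $e=(i\to j)$ with a path $i\to e\to j$. Give the new agent $e$ weight $0$ and input $0$, and set $\beta_e:=\beta_j$. The vertices of $V_w$ are still roots.

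The cut condition holds in $\widehat G$. Indeed, let $\widehat T$ be a set of its vertices, and let $T:=\widehat T\cap V$. For each $j\in N(T)$ in $G$, choose an edge $e=(i\to j)$ with $i\in T$. Then $e$ or $j$ belongs to $N(\widehat T)$ in $\widehat G$. Hence $\beta(N(\widehat T))\ge\beta(N(T))\ge g(w(\widehat T))$.

Apply Theorem~\ref{MAIN} to $\widehat G$, and simulate the resulting protocol on $G$. Each agent sends its display to all of its observers, and agent $i$ also runs the new agents $(i\to j)$ on the messages it receives. The honest agents of a run with coalition $K$ then behave as in a run on $\widehat G$ with coalition
\[
\widehat K:=K\cup\{(i\to j)\in E\mid j\in K\}.
\]
Since $\beta(\widehat K)\le(\Delta+1)\beta(K)$, the vector $8(\Delta+1)\beta$ is enforceable with private messages. When $\psi>0$, take $\beta=w/\psi$.
\end{proof}

\subsection{On Digraphs of Large Degree}

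We need an isoperimetric inequality of the type introduced by Talagrand~\cite{Tal} and developed for general product spaces by Bobkov and G\"otze~\cite{BG}. A proof by their method is in the Appendix.

\begin{lem}\label{iso}
Let $X$ be a finite set, let $A\subseteq X^h$ have density $\alpha$, and let $z$ be uniform on $X^h$. Let $\alpha_j(z)$ be the probability that resampling the $j$-th coordinate of $z$ uniformly gives a point of $A$. Then
\[
\EE\Big[\mathbf 1\{z\notin A\}\Big(\sum_{j=1}^h\alpha_j(z)\Big)^{1/2}\Big]\ge g(\alpha).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:priv}, part 2]
Let $q:=h^2$, and let $Q_1,Q_2$ be disjoint sets of $q$ \emph{colors} each. Set
\[
X:=Q_1\times Q_2,\qquad V:=X^h\times(Q_1\cup Q_2),
\]
so that $|V|=2h^{4h+2}$. For distinct vertices, put $(z,c)\to(z',c')$ if there is an index $j$ such that $z'$ agrees with $z$ outside coordinate $j$, and $c'$ is one of the two colors of $z_j$. Let $w$ be uniform.

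\smallskip\noindent{\it The expansion.} Let $T\subseteq V$, and let $A$ be its projection to $X^h$. We use the notation of Lemma~\ref{iso}. Let $\kappa(z)$ be the fraction of colors $c$ with $(z,c)\in T\cup N(T)$.

If replacing $z_j$ by $(a,b)$ gives a point of $A$, then both $(z,a)$ and $(z,b)$ lie in $T\cup N(T)$. A set of $2q\kappa(z)$ colors forms at most $q^2\kappa(z)^2$ pairs in $X$. Hence $\kappa(z)\ge\sqrt{\alpha_j(z)}$ for every $j$. By Lemma~\ref{iso},
\[
w(N(T))\ge\EE\big[\mathbf 1\{z\notin A\}\,\kappa(z)\big]\ge g(\alpha)/\sqrt h .
\]
Moreover, $w(T)\le\alpha=\EE\,\alpha_1\le\EE\,\kappa=w(T)+w(N(T))$. Since $g$ is $1$-Lipschitz,
\[
g(w(T))\le g(\alpha)+w(N(T))\le(\sqrt h+1)\,w(N(T)).
\]
Thus $1/\psi\le\sqrt h+1$. In particular, $G$ is strongly connected.

\smallskip\noindent{\it The coalitions.} For a color $c$, let $K_c$ be the set of vertices $(z,c')$ such that $c'=c$, or $c$ occurs in at least two coordinates of $z$. Then
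\[
w(K_c)\le\frac1{2q}+\frac{h^2}{2q^2}=\frac1q .
\]
For $(a,b)\in X$, let $S_{ab}$ be the set of vertices $(z,c)$ outside $K_a\cup K_b$ for which $(a,b)$ is a coordinate of $z$. These sets have three properties.
\begin{enumerate}
\item We have $N(S_{ab})\subseteq K_a\cup K_b$, because an edge that changes a coordinate equal to $(a,b)$ ends at a vertex of the form $(z',a)$ or $(z',b)$.
\item For fixed $a$, the sets $S_{ab}$ are pairwise disjoint, because $a$ occurs at most once in $z$ outside $K_a$. The same holds for fixed $b$.
\item We have $w(S_{ab})=hq^{-2}(1-1/q)^{2h-1}$, which lies between $(h-2)/q^2$ and $h/q^2$.
\end{enumerate}

\noindent{\it The attack.} Take a protocol with private messages that enforces $\lambda w$. We construct one run for each color. For $a\in Q_1$, the run $\omega_a$ has coalition $K_a$ and all inputs $0$. For $b\in Q_2$, the run $\omega_b$ has coalition $K_b$, inputs $0$ on $\bigcup_aS_{ab}$, and inputs $1$ elsewhere. The objective equals $0$ in $\omega_a$, and it is at least $1-1/h$ in $\omega_b$.

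The messages of all $2q$ runs are defined together, by induction on time. Let $i\in S_{ab}$ and $i\to k$.
\begin{itemize}
\item If $k\in K_a\setminus K_b$, then in $\omega_a$ it sends to $i$ what it honestly sends to $i$ in $\omega_b$.
\item If $k\in K_b\setminus K_a$, then in $\omega_b$ it sends to $i$ what it honestly sends to $i$ in $\omega_a$.
\item If $k\in K_a\cap K_b$, then it sends to $i$ the same fixed message in both runs.
\end{itemize}
All other messages of the coalitions are arbitrary. By property 2, these prescriptions do not conflict.

The agents of $S_{ab}$ are honest and have input $0$ in both $\omega_a$ and $\omega_b$. By property 1 and induction, they receive the same messages in the two runs, and so they have the same outputs. For each of them, the errors in the two runs add up to at least $1-1/h$. By properties 2 and 3, at every time the errors of the $2q$ runs add up to at least
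\[
\Big(1-\frac1h\Big)\sum_{(a,b)\in X}w(S_{ab})\ge\Big(1-\frac1h\Big)(h-2)\ge h-3.
\]
The upper limit of the same sum is at most $2q\cdot\lambda/q=2\lambda$. Hence $\lambda\ge(h-3)/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have asked how closely a protocol can hold agents to their assigned weights. When all observers of an agent see the same display, Theorem~\ref{MAIN} answers this for every digraph, up to a factor of $8$, by a cut condition. The weight vectors with finite amplification are exactly those that the linear dynamics of~\cite{CBB} can realize, and the size of the amplification is set by the weighted vertex expansion. On undirected graphs with positive weights, Algorithm A attains the same bound explicitly. With private messages, the characterization persists when in-degrees are bounded and fails in general.

Three questions remain open. The best constant in Theorem~\ref{MAIN} lies between $4/3$ and $8$. We do not know whether a constant factor can be achieved on all digraphs with polynomial communication and computation. Finally, it would be interesting to find the quantity that replaces vertex expansion when messages are private and degrees are unbounded.

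\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{iso}]
For $F:X^h\to\{0,1\}$, let $D_jF(z)$ be the mean of $(F(z)-F(z'))_+^2$, where $z'$ is obtained from $z$ by resampling coordinate $j$. If $F$ is the indicator of the complement of $A$, then $D_jF(z)=\mathbf 1\{z\notin A\}\alpha_j(z)$. Since $g(1-\alpha)=g(\alpha)$, it suffices to prove
\[
\EE\Big(\sum_{j=1}^hD_jF\Big)^{1/2}\ge g(\EE F).
\]
We use induction on $h$. For $h=0$, both sides vanish.

For $h\ge1$ and $\zeta\in X$, let
\[
\mu(\zeta):=\EE[F\mid z_h=\zeta],\qquad v(\zeta):=\frac1{|X|}\sum_{\zeta'\in X}\big(\mu(\zeta)-\mu(\zeta')\big)_+^2 .
\]
Condition on $z_h=\zeta$. By the induction hypothesis, the conditional mean of $(\sum_{j<h}D_jF)^{1/2}$ is at least $g(\mu(\zeta))$. By convexity of $u\mapsto\|u_+\|_{L^2(X)}$, the conditional mean of $(D_hF)^{1/2}$ is at least $\sqrt{v(\zeta)}$. Convexity of the Euclidean norm in the plane now gives
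\[
\EE\Big[\Big(\sum_{j=1}^hD_jF\Big)^{1/2}\,\Big|\,z_h=\zeta\Big]\ge\sqrt{g(\mu(\zeta))^2+v(\zeta)} .
\]
Since $v\le\mu^2$, we have $2g(\mu)+v\le2\mu-\mu^2\le1$. This implies $g(\mu)^2+v\ge(g(\mu)+v)^2$, so the right-hand side is at least $g(\mu(\zeta))+v(\zeta)$. Finally, the mean of $v$ is the variance of $\mu$. Averaging over $\zeta$ therefore gives the lower bound
\[
\EE\,g(\mu)+\operatorname{Var}\mu=g(\EE\mu)=g(\EE F).\qedhere
\]
\end{proof}

\end{document}
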